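# Cost-Optimal D2D Caching with Rare Local Hits: Segmentation, Hardness, and Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding files into many segments is the usual way to make cache placement nearly convex. We ask whether this works for the cost-optimal caching problem (COCP) of Deng, Ahani, Fan and Yuan, where contacts have limited capacity and every collected segment is charged. It works only up to a point.

Let every file be recoverable from $S$ segments, and let $\rho\ge \mathrm e$ be the ratio of the network price to the device-to-device (D2D) price. Put $p_S=\mathrm e^{-S}S^S/S!$ and $\kappa=(\rho^2/2\pi)^{1/3}$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we study the best approximation ratio achievable in randomized polynomial time as the share $h$ of demand that users can serve from their own caches tends to zero. This ratio is exactly $1+\rho p_S$ when $S\le\rho p_S$, that is, up to $S\approx\kappa$. It is at least $\kappa$ for every $S$. For $S>\rho p_S$ and large $\rho$, it equals $\kappa\,\Phi(S/\kappa)+O(\sqrt\kappa)$, where the explicit function $\Phi$ oscillates between $1$ and $1.031$ on $[1,\infty)$. The matching algorithm applies for every $h<1$, with an extra factor $(1+\epsilon)/(1-h)$.

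## I. Introduction

### A. Motivations

In a D2D caching network, a mobile user gathers encoded segments from the users it meets and buys the missing ones from the network. Deng et al. [1] formulated the choice of placement as COCP and proved it NP-hard. Their reduction uses files that are recoverable from one segment, and prices that grow with the instance. Such hardness often disappears when files have many segments, because the placement becomes almost continuous. This suggests two questions:

- With the prices fixed, does COCP become easy as the number of segments grows?
- If not, at what number of segments does the computational benefit end?

Two features of COCP decide the answer. A contact carries a limited number of segments, and all collected segments are charged, including surplus ones. Spreading the stored data over $K$ times as many users reduces the shortage caused by rounding to about $1/\sqrt{2\pi K}$ of a file. However, it can multiply by $K$ the traffic of users who have many brief contacts. The two costs balance at $K=\rho/\sqrt{2\pi K}$, that is, at $K=\kappa$. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm avoids this tradeoff.

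### B. Existing Studies

The relevant work falls into two groups.

The first concerns coded placement. In femtocaching [2], uncoded placement is NP-hard, whereas coded placement is a convex program. For the inter-contact model, [3] gave a $1/2$-approximation of the offloading ratio, without a charge for D2D traffic. In [4], maximal spreading was found numerically to be optimal when users stop collecting once they can decode. For COCP, [1] proposed an integer program, ACOCP, and a user-by-user algorithm, MAUU. Their optimality gaps were assessed by simulation.

The second group concerns covering problems. Feige [5] proved the $1-1/\mathrm e$ threshold for maximum coverage. When each element counts up to $S$ times, [6] obtained the ratio $1-p_S$ through the convex order, and [7] proved it optimal unless $\mathrm P=\mathrm{NP}$. A faster algorithm appears in [8]. For nonnegative linear systems, [9] studied the tradeoff between sparsity and error, and proved an inverse-square lower bound under a planted hardness assumption.

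The closest results are [6] and [7]. Our constant $p_S$ and the Poisson comparison come from them, and our reduction builds on the partition system of [5] as used in [7]. Their objectives are monotone, and their loss vanishes as $S$ grows. In COCP the D2D cost is concave in the placement, the network cost is convex, and the loss does not vanish. Our joint rounding step adapts pipage and dependent rounding [10], [11].

### C. Our Contributions

Throughout, all files have the same recovery threshold $S$, and $\rho\ge\mathrm e$.

First, we prove that COCP is NP-hard to approximate within any constant below $\max\{1+\rho p_S,\kappa\}$, even with one file and arbitrarily small $h$. For large $\rho$ we sharpen this bound by using the integrality of segments.

Second, we give a linear relaxation and a rounding algorithm that limits how widely data is spread. The algorithm respects both the cache sizes and the numbers of encoded segments.

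As $h\to0$, the two bounds coincide for $S\le\rho p_S$. For all other $S$ and large $\rho$, they differ by $O(\rho^{1/3})$. For any fixed bound on $h$ in $(0,1)$ and large $\rho$, the best ratio is therefore of order $\rho/\sqrt S+\rho^{2/3}$, assuming $\mathrm{NP}\ne\mathrm{RP}$.

Section II recalls the model, and Section III proves the hardness results. Sections IV and V give the relaxation and the algorithm. Section VI combines the bounds and compares them with the approaches of [1]. Section VII concludes.

## II. System Model

### A. System Scenario

We use the model of [1], with $U$ users and $F$ files. Within a deadline $T_\mathrm D$, users $i$ and $j$ meet $M_{ij}$ times. These numbers are independent over pairs and Poisson with means $\lambda_{ij}T_\mathrm D$. A contact carries at most $B$ segments, where $B$ is a positive integer. User $i$ requests file $f$ with probability $P_{fi}$. We write $w_{fi}=P_{fi}/U$, so that $\sum_{f,i}w_{fi}=1$.

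### B. Caching Placement

File $f$ has $S^f_{\max}$ encoded segments, and any $S$ of them recover it. User $i$ has a cache of size $C_i$ and stores $x_{fi}$ segments of file $f$. No segment is stored twice. Truncating $x_{fi}$ at $S$ never increases the cost below, so we assume $x_{fi}\le S$.

Put $b_{ij}=\min(BM_{ij},S)$ for $j\ne i$, and $b_{ii}=S$. The number of segments of $f$ available to user $i$ is
$$S_{fi}=\sum_j\min(b_{ij},x_{fj}).$$

### C. Cost Model

We normalize the D2D price to $1$. The network price is a rational number $\rho\ge\mathrm e$. A request costs $(S_{fi}-x_{fi})+\rho(S-S_{fi})_+$. With
$$c(t)=t+\rho(1-t)_+\ \ge\ \max(1,t),$$
the expected cost per user is
$$\Delta(\boldsymbol x)=\sum_{f,i}w_{fi}\big[S\,\mathrm E\,c(S_{fi}/S)-x_{fi}\big].\tag{1}$$

## III. Problem Formulation and Complexity Analysis

### A. Problem Formulation

COCP minimizes $\Delta(\boldsymbol x)$ over $x_{fi}\in\{0,\dots,S\}$ subject to
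$$\sum_f x_{fi}\le C_i\quad\text{for all }i,\qquad \sum_i x_{fi}\le S^f_{\max}\quad\text{for all }f.\tag{2}$$
Denote the optimum by $\Delta^*$. The *local hit ratio* $h$ is the maximum of $\sum_{f,i}w_{fi}x_{fi}/S$ over feasible placements. Since $c\ge1$,
$$\Delta^*\ge(1-h)S.\tag{3}$$
Parameters typical of the simulations in [1] ($F=80$, $C_i=5$, $S=4$, Zipf exponent $0.8$) give $h\le0.16$.

The *approximation threshold* $\alpha^*(\rho,S)$ is the infimum of all $\alpha$ with the following property. For some $h_0>0$, a randomized polynomial-time algorithm returns a feasible placement of expected cost at most $\alpha\Delta^*$ on every instance with parameters $\rho,S$ and $h\le h_0$.

Stirling's formula gives
$$\frac{\mathrm e^{-1/(12k)}}{\sqrt{2\pi k}}\le p_k=\frac{\mathrm e^{-k}k^k}{k!}\le\frac1{\sqrt{2\pi k}}.\tag{4}$$
Call the segmentation *coarse* if $S\le\rho p_S$, and *fine* otherwise. Since $\rho/\sqrt{2\pi}=\kappa^{3/2}$, a fine segmentation has $S>\kappa/2$. Asymptotic notation in $\kappa$ refers to $\rho\to\infty$, with absolute constants.

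For $\theta>0$ and $n=\lfloor\theta\rfloor$, define
$$\Phi(\theta)=\frac{\theta\,[(n+1)^{3/2}-n^{3/2}]}{\theta^{3/2}+n(n+1)(\sqrt{n+1}-\sqrt n)},\qquad \Gamma=\kappa\,\Phi(S/\kappa).$$
To interpret $\Gamma$, associate with each integer block length $L\ge1$ a spreading factor and a shortage cost:
$$K_L=S/L,\qquad R_L=\kappa^{3/2}/\sqrt{K_L}.$$
The points $(K_L,R_L)$ lie on a decreasing, strictly convex curve through $(\kappa,\kappa)$. If $S<\kappa$, then $\Gamma=R_1>K_1$.

If $S\ge\kappa$ and $n=\lfloor S/\kappa\rfloor$, then $\kappa/2\le K_{n+1}<\kappa\le K_n\le2\kappa$. Direct calculation shows that the chord between the points with $L=n$ and $L=n+1$ meets the diagonal at $(\Gamma,\Gamma)$. Its absolute slope lies between $2^{-5/2}$ and $2^{1/2}$, and all the other points lie above its line. Hence $\kappa\le\Gamma\le K_n$, and there are $q\in[0,1]$ and $\beta_0\in[1/7,2/3]$ with
$$qK_n+(1-q)K_{n+1}=qR_n+(1-q)R_{n+1}=\Gamma,\tag{5}$$
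$$\beta_0K_L+(1-\beta_0)R_L\ge\Gamma\quad\text{for all integers }L\ge1.\tag{6}$$

### B. Complexity Analysis

**Theorem 1.** Fix $\rho\ge\mathrm e$, $S\ge1$ and $\epsilon>0$. Consider instances with one file, $B=1$, all caches of size $S$, and $h\le\epsilon$. Approximating COCP on them within $\alpha-\epsilon$ is NP-hard for each of the following values:

- (a) $\alpha=1+\rho p_S$;
- (b) $\alpha=\kappa$;
- (c) $\alpha=\Gamma-O(\sqrt\kappa)$, if the segmentation is fine.

We need two lemmas. Let $N_\lambda$ be Poisson with mean $\lambda$. For integers $k\ge1$, put $\Psi_k(\mu)=\mathrm E(1-N_{k\mu}/k)_+$. We write $X\preceq Y$ if $\mathrm Eg(X)\le\mathrm Eg(Y)$ for all convex $g$. This order is preserved by independent sums and by mixtures.

**Lemma 1.**

- (i) $\Psi_k$ is convex and decreasing, with $\Psi_k(1)=p_k$, $\Psi_k'(1)\le-1/\mathrm e$ and $\Psi_k(2)\le2/k$. Moreover, $\Psi_k(\mu)\le(1-\mu)_++p_k$ for $\mu\ge0$, and $\Psi_k(\mu)\le p_k/\mu$ for $\mu\ge1$.
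- (ii) Let $T$ be a sum of independent nonnegative variables, each confined to an interval of length $S/k$. Then $\mathrm E(1-T/S)_+\le\Psi_k(\mathrm ET/S)$.
- (iii) For all $K,s\ge0$, $\ \mathrm E|1-sN_K|\ge2/\sqrt{2\pi(K+2)}$.

*Proof:* See Appendix A. ∎

A *supply of rate $K$* is a sum $Z$ of $N_K$ independent, identically distributed, bounded positive integers, called jumps. For $0\le\beta<1$ and $\gamma\ge0$, put $\mu=\mathrm EZ/S$ and
$$J(Z)=\beta K+(1-\beta)\big[\mu+\rho\,\mathrm E(1-Z/S)_+\big]+\gamma(\mu-1).\tag{7}$$

**Lemma 2.** If $J(Z)\ge\alpha$ for every supply, then the conclusion of Theorem 1 holds for this $\alpha$.

*Proof:* We reduce from $m$-ary label cover. An instance has a regular $m$-uniform hypergraph on a vertex set $V$ and alphabets $\mathcal A,\mathcal R$. Each hyperedge $e=(v_1,\dots,v_m)$ has maps $\sigma_{e,l}:\mathcal A\to\mathcal R$ for $1\le l\le m$. A labeling $(a_v)_{v\in V}$ gives $e$ the $m$ values $\sigma_{e,l}(a_{v_l})$. By [7, Proposition 3.2], for fixed $m\ge2$ and $\delta>0$ there is a fixed $\mathcal R$ for which these cases are NP-hard to distinguish:

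- YES: some labeling makes all $m$ values equal on every hyperedge.
- NO: every labeling makes two values equal on at most a fraction $\delta$ of the hyperedges.

Take a small rational $\zeta>0$, $m=\lceil\zeta^{-2}\rceil$ and $\delta=\zeta^3/m^2$. By taking disjoint copies, assume $|V|\ge\zeta^{-2}$. Constants in $O(\zeta)$ may depend on $\rho,S,\alpha,\beta,\gamma$.

*Construction.* There is one file, with $S_{\max}=S|V|$. Set $B=T_\mathrm D=1$ and give every user a cache of size $S$. There are three kinds of users.

- There is a *label user* $(v,a)$ for each $v\in V$ and $a\in\mathcal A$. Their number is $n_0$.
- There are *test users* $(e,\omega)$ for each hyperedge $e$ and each map $\omega:\mathcal R\to\{1,\dots,m\}$. All are replicated equally, so that their total number $n_1$ satisfies $n_0\le\zeta n_1$. User $(e,\omega)$ is linked to $(v_l,a)$ if $\omega(\sigma_{e,l}(a))=l$. Linked users have a constant contact rate, large enough that they meet at least $S$ times with probability at least $1-\zeta$.
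- There are $n_2$ *roaming users*, each meeting every label user at rate $\zeta$. With $W=n_1S/(1-\beta)$, choose $n_2$ so that $n_2\zeta|V|/W$ is within $\zeta$ of $\beta$.

All other rates are zero. The construction has polynomial size. Also $n_0,n_2=O(\zeta)W$ and $h\le|V|/U\le\zeta$.

*YES case.* Store $S$ segments at each user $(v,a_v)$. Every test user is linked to exactly one of these users. The total cost is at most
$$n_1S(1+\zeta\rho)+n_2(\zeta|V|+\rho S)+n_0\rho S=(1+O(\zeta))W.$$

*NO case.* Fix a feasible placement. Let $\mathcal A_v$ be the set of labels $a$ for which $(v,a)$ stores a segment. For uniformly random $\omega$, let $Z_e$ be the number of segments stored at users linked to $(e,\omega)$. Put
$$\mu_e=\mathrm EZ_e/S,\qquad K_e=\frac1m\sum_l|\mathcal A_{v_l}|\le S\mu_e.$$
By regularity and (2), the average of $\mu_e$ over hyperedges is at most $1$.

A test user $i$ pays at least $(1-\zeta)Z_e+\rho(S-Z_e)_+-\rho x_i$ in expectation, and $\sum_ix_i\le S|V|=O(\zeta)W$. A roaming user pays at least $(1-\mathrm e^{-\zeta})\sum_v|\mathcal A_v|$. Let $J_e$ be expression (7) evaluated at $K_e,\mu_e,Z_e$. Its last term has nonpositive average, so
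$$U\Delta(\boldsymbol x)/W\ge\operatorname{avg}_eJ_e-O(\zeta).\tag{8}$$

Call $e$ *good* if $K_e\le1/\zeta$ and the $m$ sets $\sigma_{e,l}(\mathcal A_{v_l})$ are pairwise disjoint. By Markov's inequality, at most a fraction $S\zeta$ of the hyperedges fail the first condition.

Now label each $v$ independently and uniformly from $\mathcal A_v$, or arbitrarily if this set is empty. A hyperedge that fails only the second condition receives two equal values with probability at least $(\zeta/m)^2$. The fraction of such hyperedges is therefore at most $\delta m^2/\zeta^2=\zeta$.

For good $e$, group the stored labels by their images in $\mathcal R$. This writes $Z_e$ as a sum of at most $mK_e$ independent Bernoulli variables of mean $1/m$, with positive integer coefficients. Couple each one with a Poisson variable of the same mean, with mismatch probability at most $1/m^2$. The result is a supply with the same mean and rate at most $K_e$. It differs from $Z_e$ with probability at most $K_e/m\le\zeta$. Hence $J_e\ge\alpha-\rho\zeta$.

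On all other hyperedges, $J_e\ge-\gamma$. By (8), the total cost is at least $(\alpha-O(\zeta))W$. Taking $\zeta$ small proves the lemma. ∎

*Proof of Theorem 1:* (a) Take $\beta=0$ and $\gamma=-\rho\Psi_S'(1)-1$, which is nonnegative by Lemma 1(i). For a positive integer $s$, Jensen's inequality gives $N_{s\lambda}\preceq sN_\lambda$. Grouping the jumps by size shows that $N_{S\mu}\preceq Z$. Since $\Psi_S$ lies above its tangent at $1$,
$$J(Z)\ge\mu+\rho\Psi_S(\mu)+\gamma(\mu-1)\ge1+\rho p_S.$$

(b) Take $\gamma=(1-\beta)(\rho/2-1)\ge0$. The identity $z_+=(|z|+z)/2$ gives
$$J(Z)=\beta K+(1-\beta)\Big[1+\frac\rho2\,\mathrm E|1-Z/S|\Big].\tag{9}$$
Condition on the number of jumps, and apply Jensen's inequality and Lemma 1(iii). This yields
$$\frac\rho2\,\mathrm E|1-Z/S|\ge\frac{\kappa^{3/2}}{\sqrt{K+2}}.\tag{10}$$
With $\beta=1/3$, the inequality of arithmetic and geometric means gives
$$J(Z)\ge\frac13(K+2)+\frac23\cdot\frac{\kappa^{3/2}}{\sqrt{K+2}}\ge\kappa.$$

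(c) If $\kappa/2<S<\kappa$, then (4) gives $1+\rho p_S\ge\Gamma-O(1)$, and (a) applies.

Let $S\ge\kappa$, and use (9) with $\beta=\beta_0$. We may assume $J(Z)\le\Gamma\le2\kappa$. Then $\mathrm E|1-Z/S|=O(\kappa^{-1/2})$. It follows that $\mu=1+O(\kappa^{-1/2})$, and by (10) that $K=\Omega(\kappa)$.

Let $L=\lfloor S\mu/K\rfloor\ge1$. Among integer laws with a given mean, the law on two adjacent integers is smallest in the convex order. Thus $Z'\preceq Z$ for a supply $Z'=LN'+(L+1)N''$ with the same rate and mean, where $N',N''$ are independent and Poisson. If the first term contributes a fraction $\tau$ of the mean, then
$$K=\mu\,[\tau K_L+(1-\tau)K_{L+1}],\qquad \operatorname{Var}(Z'/S)=\mu\Big[\frac\tau{K_L}+\frac{1-\tau}{K_{L+1}}\Big].$$

By [12], a sum of independent centered variables $X_i$ is within Wasserstein-1 distance $\sum\mathrm E|X_i|^3/\sum\mathrm EX_i^2$ of the centered normal law with the same variance. Splitting a Poisson variable into many equal parts shows that it is within distance $1$ of the normal law with its mean and variance. So $Z'/S$ is within $(2L+1)/S\le3\mu/K=O(1/\kappa)$ of the corresponding normal law.

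The mean distance of a normal variable from any point is at least $\sqrt{2/\pi}$ times its standard deviation. By concavity of the square root,
$$\frac\rho2\,\mathrm E|1-Z/S|\ge\sqrt\mu\,[\tau R_L+(1-\tau)R_{L+1}]-O(\sqrt\kappa).$$
Now (6) and (9) give $J(Z)\ge\min(\mu,\sqrt\mu)\,\Gamma-O(\sqrt\kappa)\ge\Gamma-O(\sqrt\kappa)$. ∎

*Remark.* With several files, the same factors are hard even when $S^f_{\max}$ is unlimited. We use a shifting device like that of [13]. Identify both $\mathcal A$ and the file set with a cyclic group. Give each file $f$ its own test and roaming users, who have no caches and request only $f$. For them, $(v,a+f)$ plays the role of $(v,a)$. In the YES case, each label user stores one file. In the NO case, the cache sizes bound the average of $\mu_e$ over files and hyperedges by $1$, and the proof proceeds as before.

## IV. Lower Bound Approximation Approach

We keep the variables $y^k_{fj}$ of ACOCP [1], which indicate that user $j$ stores $k$ segments of file $f$. We allow them to be fractional, and we keep the expectation over contacts outside the cost function.

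Put $u_{fj}=\min(S,C_j,S^f_{\max})$. Let $(y^k_{fj})_{0\le k\le u_{fj}}$ be a probability vector, and define
$$\phi_{fj}(b)=\sum_ky^k_{fj}\min(b,k),\qquad \bar x_{fj}=\phi_{fj}(S),\qquad t_{fi}=\frac1S\sum_j\phi_{fj}(b_{ij}).$$
Call $\boldsymbol y$ feasible if $\bar{\boldsymbol x}$ satisfies (2). Its value is
$$\Delta^{lb}(\boldsymbol y)=\sum_{f,i}w_{fi}\big[S\,\mathrm E\,c(t_{fi})-\bar x_{fi}\big].$$

**Theorem 2.** We have $\min_{\boldsymbol y}\Delta^{lb}(\boldsymbol y)\le\Delta^*$. A random feasible $\boldsymbol y$ with $\mathrm E\,\Delta^{lb}(\boldsymbol y)\le\Delta^*+\epsilon S$ can be computed in time polynomial in the input size, $S$, $\rho$ and $1/\epsilon$.

*Proof:* See Appendix B. ∎

The constraints (2) and $0\le x_{fi}\le S$ define an integral transportation polytope. Therefore $\sum w_{fi}\bar x_{fi}\le hS$. For the solution of Theorem 2 and $h<1$, inequality (3) gives
$$S\sum_{f,i}w_{fi}\,\mathrm E\,c(t_{fi})\le\Delta^*+(h+\epsilon)S\le\frac{1+\epsilon}{1-h}\,\Delta^*.\tag{11}$$

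## V. Bounded Spreading Algorithm

Sampling each $x_{fj}$ from $(y^k_{fj})_k$ can cause large shortages. Rounding the mean $\bar x_{fj}$ can multiply the D2D traffic by $S$. The algorithm uses a law between these two extremes.

### A. Caching Distribution for One User and One File

Fix a spreading factor $K\ge1$ and a reserve $\eta\in[0,1)$. Dropping the indices $f,j$, put $\tilde\phi=(1-\eta)\phi$ and $\tilde x=(1-\eta)\bar x$. Define
$$\psi(b)=\min\{b,\ K\tilde\phi(b),\ \tilde x\},\qquad b=0,1,2,\dots\tag{12}$$

**Lemma 3.** There is a random integer $X\in[0,u]$ with mean $\tilde x$ such that, for all $b$,
$$\tilde\phi(b)\le\mathrm E\min(b,X)=\psi(b)\le K\tilde\phi(b).$$
Its *width*, the difference between its largest and smallest values, is at most $\lceil u/K\rceil$.

*Proof:* The case $u=0$ is trivial. The sequence $\psi$ is concave and nondecreasing, with $\psi(0)=0$, $\psi(1)\le1$, and $\psi(b)=\tilde x$ for $b\ge u$. So $\Pr(X\ge b)=\psi(b)-\psi(b-1)$ defines a law on $\{0,\dots,u\}$ with $\mathrm E\min(b,X)=\psi(b)$. Each term in (12) is at least $\tilde\phi(b)$, which gives the lower bound.

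By concavity, $\tilde\phi(b)\ge\tilde x\min(1,b/u)$. If $\tilde x\ge u/K$, this shows that $\psi(b)=\min(b,\tilde x)$, and $X$ has width at most $1$. Otherwise it shows that $\psi(\lceil u/K\rceil)=\tilde x$, so $X\le\lceil u/K\rceil$. ∎

### B. Joint Rounding

**Lemma 4.** Variables $X_{fj}$ with the laws of Lemma 3 can be sampled jointly in polynomial time so that the following hold.

- (i) At each user and each file, the sum of the incident variables either equals its mean or is less than its mean plus the largest incident width.
- (ii) For each file $f$, convex $G$ and nondecreasing $g_j$, the value $\mathrm E\,G(\sum_jg_j(X_{fj}))$ is at most its value under independent sampling.

*Proof:* Each law is a mixture of laws with the same mean and at most two values. To see this, keep any atom at $\tilde x$, and give each pair $a<\tilde x<a'$ the weight
$$(a'-a)\Pr(X=a)\Pr(X=a')/\mathrm E(X-\tilde x)_+.$$
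Choose a component $\{a_{fj},a'_{fj}\}$ independently for every $(f,j)$, and start from $z_{fj}=\tilde x_{fj}$.

We round within the intervals $[a_{fj},a'_{fj}]$ as in [11]. In the bipartite graph of files and users, call an edge *floating* if $z_{fj}$ is interior to its interval. Choose a cycle of floating edges or, if none exists, a path between two leaves of their forest. Add $+\xi$ and $-\xi$ alternately along it. Here $\xi$ is one of the two extreme values that keep all edges in their intervals, chosen so that $\mathrm E\xi=0$.

Each step fixes an edge, and the final values are the $X_{fj}$. The means are preserved, so the marginal laws are correct. The sum at a vertex changes only when that vertex has a single floating edge left. This edge then moves by less than its width in total, which proves (i).

For (ii), let $H(\boldsymbol z)$ be the expectation of $G(\sum_jg_j(X_{fj}))$ when the edges are rounded independently to the ends of their intervals, with means $\boldsymbol z$. The function $H$ is affine in each coordinate. Its mixed second derivatives are nonnegative, because $G$ is convex and the $g_j$ are nondecreasing.

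A step changes at most two edges at $f$. If it changes two, it moves them in opposite directions. So $H$ is concave along each step, and $\mathrm EH(\boldsymbol z)$ never increases. Averaging over the independently chosen components proves (ii). ∎

### C. Algorithm Summary

1. Compute $\boldsymbol y$ by Theorem 2.
2. If the segmentation is coarse, set $L=1$ and $\eta=0$.
3. If it is fine, set $\eta=2/\kappa$. Take $L=1$ when $S<\kappa$. Otherwise take $L=n$ with probability $q$ and $L=n+1$ with probability $1-q$, as in (5).
4. Form the laws (12) with $K=K_L$, and sample $\boldsymbol X$ by Lemma 4.

**Theorem 3.** Let $h<1$ and $\epsilon>0$, and assume $\kappa\ge4$ if the segmentation is fine. The algorithm runs in time polynomial in the input size, $S$, $\rho$ and $1/\epsilon$. It always returns a feasible placement, and
$$\mathrm E\,\Delta(\boldsymbol X)\le\alpha\,\frac{1+\epsilon}{1-h}\,\Delta^*,\qquad \alpha=\begin{cases}1+\rho p_S&\text{in the coarse case},\\ \Gamma+O(\sqrt\kappa)&\text{in the fine case}.\end{cases}$$

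*Proof:* Consider a constraint in (2) with right-hand side $C$. In the coarse case all widths are at most $1$, so its load is below $C+1$ by Lemma 4(i). In the fine case $K\ge\kappa/2$, so $\eta\ge1/K$. Since every incident $u_{fj}$ is at most $C$, the load is at most
$$(1-1/K)C+\lceil C/K\rceil<C+1.$$
Loads are integers, so $\boldsymbol X$ is feasible.

Now fix $\boldsymbol y$, the contact numbers and a pair $(f,i)$, and write $t=t_{fi}$. By (1) and (11), it suffices to prove
$$\mathrm E\,c(S_{fi}/S)\le\alpha\,c(t).\tag{13}$$
Given $L$, put $\mu_L=\frac1S\sum_j\psi_{fj}(b_{ij})$. Each term $\min(b_{ij},X_{fj})$ has width at most $L\le S/\lfloor K_L\rfloor$. Lemmas 3, 4(ii) and 1(ii) give
$$(1-\eta)t\le\mu_L\le K_Lt,\qquad \mathrm E[c(S_{fi}/S)\mid L]\le Q_L:=\mu_L+\rho\,\Psi_{\lfloor K_L\rfloor}(\mu_L).$$

*Coarse case.* Write $\mu=\mu_1$, so that $t\le\mu\le St$. We apply Lemma 1(i) in three ranges.

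- If $\mu\le1$, then $Q_1\le c(\mu)+\rho p_S\le c(t)+\rho p_S$, since $c$ decreases on $[0,1]$.
- If $1\le\mu\le S$, then $Q_1\le\mu+\rho p_S/\mu\le1+\rho p_S$, since $(\mu-1)(\rho p_S-\mu)\ge0$.
- If $\mu>S$, then $Q_1\le(\mu/S)(S+\rho p_S/S)\le t(1+\rho p_S)$.

In each range, (13) follows from $c(t)\ge\max(1,t)$.

*Fine case.* The choice of $L$ gives $\mathrm EK_L\le\Gamma$ and $\mathrm ER_L=\Gamma$. When two values of $L$ are possible, $K_{n+1}\le K_n\le2K_{n+1}$, so (12) implies $\mu_{n+1}\le\mu_n\le2\mu_{n+1}$. Hence either all possible values of $\mu_L$ are at most $4$, or all are at least $2$.

In the first situation, Lemma 1(i) and (4) give
$$Q_L\le4+\rho(1-t)_++\rho\eta+\rho p_{\lfloor K_L\rfloor}\le c(t)+R_L+O(\sqrt\kappa).$$
In the second, Lemma 1(i) gives
$$Q_L\le K_Lt+2\rho/\lfloor K_L\rfloor=K_Lt+O(\sqrt\kappa).$$
Averaging over $L$ and using $c(t)\ge\max(1,t)$ proves (13). ∎

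The proof conditions on the contacts. Theorem 3 therefore holds for any joint law of the $M_{ij}$ that can be sampled efficiently.

## VI. Performance Evaluations

### A. Approximation Threshold

**Corollary 1.** Assume $\mathrm{NP}\ne\mathrm{RP}$ and $\rho\ge\mathrm e$. Then $\alpha^*(\rho,S)\ge\kappa$ for all $S$, and
$$\alpha^*(\rho,S)=\begin{cases}1+\rho p_S,&S\le\rho p_S,\\ \kappa\,\Phi(S/\kappa)+O(\sqrt\kappa),&S>\rho p_S,\end{cases}$$
where the second line holds uniformly in $S$ as $\rho\to\infty$.

*Proof:* Theorem 3 gives the upper bounds. The cost of a placement can be evaluated in polynomial time [1, Appendix B]. By Markov's inequality and repetition, a randomized algorithm beating a factor in Theorem 1 would solve an NP-hard problem with one-sided error. ∎

For the price ratio $\rho=30$ used in [1], the values are as follows.

| $S$ | 1 | 2 | 3 | 4 | 5 | any $S\ge6$ |
|---|---|---|---|---|---|---|
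| $\alpha^*(30,S)$ | 12.04 | 9.12 | 7.72 | 6.86 | 6.26 | at least 5.23 |

On $[1,\infty)$, the function $\Phi$ equals $1$ at the integers, exceeds $1$ elsewhere, and tends to $1$. Its maximum on $[1,2]$ is $1.0301\ldots$, attained at $\theta^{3/2}=4(\sqrt2-1)$. This is also its maximum on $[1,\infty)$. Indeed, the chord that defines $\Gamma$ lies on or below the chord with abscissae $K_n$ and $K_n/2$, so $\Phi(\theta)\le\Phi(\theta/n)$.

For large $\rho$, the threshold is therefore not monotone in $S$. It is about 3% higher at $S\approx1.4\kappa$ than at $S\approx\kappa$, because the ideal block length $S/\kappa$ is not an integer.

### B. Performance Comparison

The worst-case ratios of both approaches in [1] are at least linear in $\rho$, for every $S$ and arbitrarily small $h$. Both examples below have one file, and $U\to\infty$.

For MAUU, let $S_{\max}=S$, and give caches of size $S$ only to users 1 and 2. User 1 meets nobody, and user 2 meets all remaining users very often. MAUU treats user 1 first and gives it every segment. Its ratio tends to $\rho$.

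ACOCP replaces $S_{fi}$ by its mean. Let $B=S$ and $S_{\max}=rS$, and give caches of size $S$ only to $r+1$ users, who never meet each other. Every other user meets the first of them with probability close to $1$, and each of the remaining $r$ with probability $1/r$. Filling these $r$ caches is optimal for ACOCP, since it stores all segments and gives each cacheless user mean supply exactly $S$. Its true cost tends to $S[1+\rho(1-1/r)^r]$, whereas filling only the first cache costs about $S$.

### C. Impact of the Model Assumptions

The lower bound $\kappa$ needs both features named in Section I. To see this, run the algorithm with $L=1$ and $\eta=0$, for any $S$.

- If a contact can carry a whole file ($B\ge S$), then $b_{ij}\in\{0,S\}$ and $\mu_1=t$. Lemma 1(i) gives (13) with $\alpha=1+\rho p_S$.
- If surplus segments are free, then $c(t)$ becomes $1+(\rho-1)(1-t)_+$. Since $\mu_1\ge t$, we obtain (13) with $\alpha=1+(\rho-1)p_S$.

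In both variants, $\alpha\to1$ as $S\to\infty$.

## VII. Conclusions

For COCP with a common recovery threshold and rare local hits, finer coding improves the achievable approximation ratio until files have about $(\rho^2/2\pi)^{1/3}$ segments. For large $\rho$, and assuming $\mathrm{NP}\ne\mathrm{RP}$, further splitting gives no first-order gain and can make the problem slightly harder.

Two gaps remain. In the fine case, the threshold is determined only up to an additive $O(\rho^{1/3})$. For fixed $h>0$, the upper and lower bounds also differ by a factor $1/(1-h)$.

## Appendix A

We prove Lemma 1. We use the identities
$$\frac{d}{d\lambda}\mathrm Eg(N_\lambda)=\mathrm E[g(N_\lambda+1)-g(N_\lambda)],\qquad \mathrm E[N_\lambda g(N_\lambda)]=\lambda\,\mathrm Eg(N_\lambda+1).$$
Let $\nu_k$ be the median of the gamma law with shape $k$ and scale $1$, so that $\Pr(N_{\nu_k}\le k-1)=1/2$. By [14], $k-1/3<\nu_k<k$.

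(i) The first identity gives $\Psi_k'(\mu)=-\Pr(N_{k\mu}\le k-1)$. So $\Psi_k$ is convex, decreasing and $1$-Lipschitz. The second gives $\Psi_k(1)=\Pr(N_k=k)=p_k$. Hence $\Psi_k(\mu)\le(1-\mu)_++p_k$.

The function $\mu\Psi_k(\mu)$ is a positive combination of terms $\mu^{r+1}\mathrm e^{-k\mu}$ with $r<k$. It therefore decreases for $\mu\ge1$, which gives $\Psi_k(\mu)\le p_k/\mu$. Chebyshev's inequality gives $\Psi_k(2)\le\Pr(N_{2k}\le k)\le2/k$.

Finally, $\Psi_1'(1)=-1/\mathrm e$. For $k\ge2$, the derivative of $\Pr(N_\lambda\le k-1)$ in $\lambda$ has absolute value at most $p_{k-1}\le1/\mathrm e$. So $-\Psi_k'(1)\ge1/2-1/(3\mathrm e)>1/\mathrm e$.

(ii) Rescale so that the intervals have length $1$. Each summand is $a+Y$, with a constant $a\ge0$ and $0\le Y\le1$. We have $a\preceq N_a$ and $Y\preceq\mathrm{Bernoulli}(\mathrm EY)\preceq N_{\mathrm EY}$, where the last comparison is [6, Lemma 2.3]. Summing gives $kT/S\preceq N_{k\mathrm ET/S}$.

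(iii) Let $k$ be the least positive integer with $\nu=\nu_k\ge K$. Then $K+2\ge k+2/3$. Realize $N_K$ as a thinning of $N_\nu$. Jensen's inequality gives $\mathrm E|1-sN_K|\ge\mathrm E|1-s'N_\nu|$ with $s'=sK/\nu$.

Let $g(r)=1$ for $r\le k$ and $g(r)=-1$ otherwise. Then $\mathrm E[N_\nu g(N_\nu)]=\nu\,\mathrm Eg(N_\nu+1)=0$, and so
$$\mathrm E|1-s'N_\nu|\ge\mathrm E[(1-s'N_\nu)g(N_\nu)]=2\Pr(N_\nu=k).$$
With $d=k-\nu\in(0,1/3)$,
$$\Pr(N_\nu=k)=p_k\,\mathrm e^{d+k\ln(1-d/k)}\ge p_k\,\mathrm e^{-d^2/(2(k-d))}\ge p_k\,\mathrm e^{-1/(12k)}.$$
By (4), this is at least $(2\pi k\,\mathrm e^{1/(3k)})^{-1/2}$. The claim follows from $k\,\mathrm e^{1/(3k)}\le k+2/3\le K+2$. ∎

## Appendix B

We prove Theorem 2. The indicator vector of a feasible placement $\boldsymbol x$ is feasible and has value $\Delta(\boldsymbol x)$. This proves the first claim.

For fixed contact numbers, the expression $\sum w_{fi}[Sc(t_{fi})-\bar x_{fi}]$ lies in $[0,(U+\rho)S]$. It is $(\rho+1)US^2$-Lipschitz in $\boldsymbol y$ in the maximum norm, and $\boldsymbol y$ has at most $FU(S+1)$ coordinates in $[0,1]$.

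Apply Hoeffding's inequality and a union bound over a net of inverse-polynomial mesh. With polynomially many independent contact samples, the sample mean is within $\epsilon S/4$ of $\Delta^{lb}$ on the whole feasible set, except with probability at most $\epsilon/(2(U+\rho))$.

Minimizing the sample mean is a linear program of polynomial size. Outside the exceptional event, its solution satisfies $\Delta^{lb}(\boldsymbol y)\le\Delta^*+\epsilon S/2$. The exceptional event adds at most $\epsilon S/2$ to the expectation. ∎
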